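# Rectangular Pooling: Near-Optimal Sharing of Adam's Second Moment via Neuron Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamPM saves optimizer memory by sharing one second moment among $s$ adjacent entries of a row or column. The same memory would support any other partition of the weight matrix into equally many groups, including scattered and irregular ones. We determine which group shapes are worth using when hidden neurons are exchangeable. We score a partition by a cost that, as we show, governs the asymptotic loss of AdamPM on strongly convex problems with symmetric noise. As the layer width grows, every partition can be replaced by rectangles with no increase in cost and at most $25/24$ of the memory. For groups of size $s$, the memory factor is also at most $1+1/(2s)$, and it equals $1$ when $s$ divides $24$. Without extra memory or a large-width limit, a single tile shape is within a factor $5/2$ of the best partition. Two-dimensional tiles are necessary: the better of row-wise and column-wise pooling can lose a factor $\Theta(s^{1/4})$, whereas the best list of $J$ candidates loses $\Theta(s^{1/(4J)})$. The main tool is an inequality for homomorphism densities of bipartite graphs with a given number of edges.

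## 1 Introduction

Adam (Kingma & Ba, 2015) stores two numbers for every parameter, and much of the second of these can be shared. Adam-mini (Zhang et al., 2025) and SlimAdam (Kalra et al., 2025) average the second moment over blocks or whole axes. AdamPM (Ji et al., 2026) averages it over short runs of $s$ entries, uses no information about the model, and retains Adam's hyperparameters.

Short groups create a large design space. A group could be a run, a tile, a diagonal, a staircase or a hash bucket, and different groups could have different sizes. Ji et al. motivate runs by the similarity of neighboring entries and leave two-dimensional groups unexplored.

However, hidden neurons have no preferred order, so two neighboring columns are no more alike than any other two. What distinguishes one group from another is which of its entries share a row or a column. A group is therefore a bipartite graph with $s$ edges, and choosing it is an extremal problem:

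*Among all ways of partitioning a weight matrix into a given number of groups, which one loses the least relative to Adam?*

Our contributions are as follows.

- We prove that rectangles suffice for every exchangeable matrix of gradient variances, with no low-rank or light-tail assumption. In wide layers they match any partition with at most $25/24$ of its memory. For $s\in\{2,3,4,6,8,12,24\}$, a single rectangle is asymptotically optimal among all groups of size $s$. We also give a width-independent bound and connect the cost to the actual AdamPM iteration.
- We determine how much the aspect ratio matters. One-dimensional groups are nearly optimal when the variances are nearly equal, but outlier neurons make them polynomially worse than tiles. We find the best worst-case guarantee achievable by trying $J$ partitions, up to absolute constants.

## 2 Related Work

**Parameter sharing.** Adam-mini chooses blocks from Hessian structure, and SlimAdam chooses axes by a signal-to-noise ratio. Zheng & Kwok (2019) and Xie et al. (2024) prove convergence bounds for a given partition. The noise term of Xie et al. is our cost at $\epsilon=0$, up to normalization. These bounds do not identify a best partition for a memory budget. The only general guarantee we know of is the elementary factor $\sqrt s$, which we reduce to a constant and, in wide layers, essentially to one.

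**Other compressed states.** Adafactor (Shazeer & Stern, 2018) and SM3 (Anil et al., 2019) combine overlapping statistics. Hu et al. (2026) obtain minimax update errors for general encoders when the scales are an infinitesimal perturbation of a constant. We compare only partitions, but allow arbitrarily heterogeneous scales.

**Graph inequalities.** Stars maximize homomorphism counts among trees (Sidorenko, 1994). Complete bipartite graphs are extremal under degree constraints (Galvin & Tetali, 2004; Sah et al., 2020), although for an irregular graph the comparison graphs can have far more edges than the original. Our Lemma A.3 fixes only the number of edges. Its proof uses Zykov's (1949) symmetrization with fractional vertex multiplicities, a device familiar from Hölder arguments such as that of Conlon & Lee (2018). Hölder's inequality alone gives a weaker form of the lemma. The additional point is that the fractional multiplicity can be placed on the longer side, which makes rounding cheap.

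**Box and moment inequalities.** Theorem 3.4 is analogous to the box theorem of Bollobás & Thomason (1995). Its proof uses entry, row, column and total constraints of the kind found in moment estimates for U-statistics (Giné et al., 2000).

## 3 Methodology

Section 3.1 defines general layouts, and Section 3.2 describes the symmetry that we use. Section 3.3 states the optimality results. Section 3.4 relates them to the training loss.

### 3.1 AdamPM with an Arbitrary Layout

Let $\Omega=[m]\times[n]$ be the cells of a weight matrix, and put $d=mn$ and $w=\min(m,n)$. A **layout** $\Pi$ is a partition of $\Omega$ into groups. Its relative second moment memory is $\operatorname{mem}(\Pi)=|\Pi|/d$. We do not charge for storing the partition.

Let $P_\Pi$ replace each entry by its group mean. From $M_0=V_0=0$, AdamPM iterates

$$
\begin{aligned}
M_t&=\beta_1M_{t-1}+(1-\beta_1)G_t,\\
V_t&=\beta_2V_{t-1}+(1-\beta_2)P_\Pi(G_t^{\odot2}),\\
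W_{t+1}&=W_t-\eta_tU_t,\qquad
U_t=\frac{M_t/(1-\beta_1^t)}{\sqrt{V_t/(1-\beta_2^t)}+\epsilon}.
\end{aligned}\tag{1}
$$

Single cells give Adam. Tilings by $1\times s$ and $s\times1$ rectangles give row-wise and column-wise pooling. Any other rectangular tiling likewise needs only a reshape and a mean.

Let $X$ be a nonnegative, possibly random, matrix of gradient variances with integrable entries. Write $\bar X_S$ for its mean over $S\subseteq\Omega$. For $\epsilon\ge0$, put $\phi(v)=v/(\sqrt v+\epsilon)$, with $\phi(0)=0$. The **cost** of a group and of a layout are

$$
\mathcal C(S)=\mathbb E\,\phi(\bar X_S),\qquad
\mathcal C(\Pi)=\sum_{S\in\Pi}\frac{|S|}{d}\,\mathcal C(S).\tag{2}
$$

By concavity, every cost is at least $\mathcal C_{\rm Adam}=\mathbb E\,d^{-1}\sum_e\phi(X_e)$ when $X$ has identically distributed entries.

### 3.2 Exchangeability of Second Moment Statistics

A random matrix is **exchangeable** if permuting its rows, or its columns, does not change its law. Any fixed matrix with uniformly shuffled rows and columns is an example. The next lemma is a standard consequence of Adam's permutation equivariance (see Xie et al., 2024).

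**Lemma 3.1.** *Suppose every row permutation and every column permutation of a weight matrix extends to a permutation of the network parameters that preserves all mini-batch losses and the law of the initialization. Suppose the mini-batches are independent of the initialization. Then, at every step of Adam, the second moment and the gradient variances of this matrix are exchangeable.*

*Proof.* Permuting the parameters permutes each mini-batch gradient in the same way. Adam acts entrywise, so permuting the initialization permutes the whole trajectory. The permuted initialization has the original law. ∎

This covers the MLP matrices of LLaMA, whose axes index MLP neurons and residual coordinates. In particular, it applies when AdamPM starts from a checkpoint trained with Adam.

### 3.3 Optimality of Rectangular Groups

Our main theorem replaces an arbitrary group by a rectangle. The replacement does not need to know the variances.

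**Theorem 3.2 (Rectangles dominate).** *Let $S$ be any group of $s\le w$ cells. There is a random rectangle $R$, with sides at most $s$ and law depending only on $S$, such that*

$$
\mathbb E|R|=s,\qquad
\mathbb E\frac1{|R|}\le\frac1s\min\Big\{\frac{25}{24},\,1+\frac1{2s}\Big\},\tag{3}
$$

*and, for every exchangeable $X$ and every $\epsilon\ge0$,*

$$
\mathbb E\,\mathcal C(R)\le\mathcal C(S)+\frac{3s^{3/2}}{w}\,\mathcal C_{\rm Adam}.\tag{4}
$$

*If $s$ divides $24$, then $|R|=s$ always.*

The quantity $\mathbb E[1/|R|]$ is the memory per parameter of the replacement. If $X$ is a corner of an infinite exchangeable array, we may let $w\to\infty$, and (4) holds without its error term.

**Corollary 3.3 (Optimal layouts).** *Let $X$ be exchangeable and let $\Pi$ be a layout.*

*(a) Suppose $s$ divides $24$, $m$ and $n$, and all groups of $\Pi$ have size $s$. Then some tiling by a single rectangle of area $s$ has cost at most $(1+3s^{3/2}/w)\,\mathcal C(\Pi)$.*

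*(b) For arbitrary $\Pi$, there is a layout $\Pi'$ consisting of rectangles of at most two shapes, together with leftover single cells, such that*

$$
\operatorname{mem}(\Pi')\le\tfrac{25}{24}\operatorname{mem}(\Pi)+6w^{-2/5},\qquad
\mathcal C(\Pi')\le(1+3w^{-2/5})\,\mathcal C(\Pi).
$$

Thus, in wide layers, one of the two pooling directions of Ji et al. is optimal among groups of size $2$ or $3$. For size $4$, the only further candidate is $2\times2$. For size $8$, the only further candidates are $2\times4$ and $4\times2$.

The error in (4) is small when $s\ll w^{2/3}$. A different argument covers group sizes up to the width.

**Theorem 3.4 (Width-independent bound).** *Let $s$ be a power of two dividing $m$ and $n$, and let $X$ be exchangeable. For every layout with $\operatorname{mem}(\Pi)\le1/s$, some tiling by a single rectangle of area $s$ has cost at most $\frac52\,\mathcal C(\Pi)$.*

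### 3.4 Convergence Analysis

We now show what the cost measures. Let $f$ be twice continuously differentiable with $\mu I\preceq\nabla^2f\preceq LI$ and $\mu>0$, and let $f_*$ be its minimum. Let $G_t=\nabla f(W_t)+\xi_t$, where the $\xi_t$ are i.i.d., bounded, and distributed as $-\xi_t$. Their entries may be correlated and have variances $X_e>0$. Fix $W_1$, $\epsilon>0$, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$.

**Theorem 3.5 (Asymptotic loss).** *Under these conditions and with $\eta_t=\eta_0/\sqrt t$, the limit*

$$
\mathcal L(\Pi)=\lim_{t\to\infty}\frac{4\,(\mathbb Ef(W_t)-f_*)}{d\,\eta_t}
$$

*exists for every layout, and $\mathcal L(\Pi)\to\mathcal C(\Pi)$ as $\beta_2\to1$ with $\beta_1$ fixed. If the magnitudes $|\xi_{t,e}|$ are deterministic, then for all admissible decay rates,*

$$
\mathcal C(\Pi)\le\mathcal L(\Pi)\le\frac{\mathcal C(\Pi)}{1-\gamma},
\qquad \gamma=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}.
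$$

The limit does not depend on the Hessian. At the decay rates $(0.9,0.95)$ of Ji et al., $1/(1-\gamma)=29/28$. Averaging over the relabelings of a problem turns the cost comparisons above into comparisons of expected loss at a common learning rate.

For a fixed preconditioner, formulas of this type are classical (see Mandt et al., 2017). Barakat & Bianchi (2021) prove a central limit theorem for Adam. We give a direct proof for pooled moments and fixed decay rates.

## 4 Analysis of Pooling Strategies

We next compare rectangles with each other. In this section $\epsilon=0$. Proofs are in Appendix A.8.

**Nearly equal variances.** In mean square, nothing improves appreciably on one-dimensional groups.

**Proposition 4.1.** *Let $s\ge2$ divide $m$ and $n$, let $w\ge3$, and let $\operatorname{mem}(\Pi)\le1/s$. For every square-integrable exchangeable matrix $Y$, the row-wise or the column-wise layout $\Pi'$ of group size $s$ satisfies*

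$$
\mathbb E\|Y-P_{\Pi'}Y\|_F^2\le\frac{\mathbb E\|Y-P_\Pi Y\|_F^2}{1-2/w}.
$$

*If $X$ is exchangeable and $\sigma\le\sqrt{X_e}\le\chi\sigma$ for constants $\sigma,\chi>0$, then one of these two layouts satisfies*

$$
\mathcal C(\Pi')-\mathcal C_{\rm Adam}\le\frac{\chi}{1-2/w}\,\big(\mathcal C(\Pi)-\mathcal C_{\rm Adam}\big).
$$

Hence within-group variance cannot reveal a substantial advantage for tiles, even when the cost does.

**Outlier neurons.** Large language models contain a few features of exceptional magnitude (Dettmers et al., 2022). One outlier row and one outlier column already change the answer.

A **menu** is a list of layouts, each with memory at most $1/s$. Its **ratio** is

$$
\sup_{X\text{ exchangeable},\ X\not\equiv0}\ \frac{\min_{\Pi\text{ in the menu}}\mathcal C(\Pi)}{\min_{\operatorname{mem}(\Pi)\le1/s}\mathcal C(\Pi)}.
$$

**Theorem 4.2 (Optimal menus).** *Let $s$ be a power of two dividing $m$ and $n$. Every menu of $J$ layouts has ratio at least $\frac25s^{1/(4J)}$. Some menu of $J$ rectangular tilings has ratio at most $3s^{1/(4J)}$.*

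**Table 1.** Menus when $s$ is a power of $16$. Each ratio lies between $1/2$ and $5/2$ times the listed value.

| Menu | Layouts | Order of the ratio |
|---|---|---|
| Row-wise (AdamPM default) | 1 | $s^{1/2}$ |
| Row-wise and column-wise | 2 | $s^{1/4}$ |
| Square tiles | 1 | $s^{1/4}$ |
| $s^{1/4}\times s^{3/4}$ tiles and their transpose | 2 | $s^{1/8}$ |

Square tiles are therefore the minimax default, up to a constant. Without tuning, they have the same worst-case order as trying both pooling directions.

**Exact area.** For most group sizes, the area in Theorem 3.2 must be allowed to vary.

**Proposition 4.3.** *Suppose $s>a^2(a+1)$ for some positive integer $a$ not dividing $s$. Then there are a group of $s$ cells and exchangeable $n\times n$ matrices for which, as $n\to\infty$, the limiting cost of this group is smaller than that of every rectangle of area $s$. The hypothesis holds for all sufficiently large $s$.*

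## 5 Conclusion

Neuron symmetry makes the design of second moment groups a problem about bipartite graphs. In wide layers, complete bipartite graphs solve it up to a small rounding loss in memory. The search over all partitions thus reduces to choosing tile dimensions. One-dimensional tiles suffice for nearly equal variances, while outliers can require two-dimensional ones.

**Limitations.** This work contains no training experiments. Theorem 3.5 concerns the asymptotic loss on strongly convex problems, not the early speed of training. Exchangeability does not cover the token axis of an embedding, the head structure of attention, or layouts fitted to the identities of individual neurons. AdamPM also breaks this symmetry when it is used from initialization on a fixed network. We do not claim that the constants $25/24$ and $5/2$ are best possible.

## A Lemmas and Proofs

### A.1 Setup and elementary bounds

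The identities

$$
\phi(v)=\frac2\pi\int_0^\infty\frac{y^2}{y^2+\epsilon^2}\,\frac{v}{y^2+v}\,dy,\qquad
\frac v{y^2+v}=\int_0^\infty(1-e^{-\lambda v})\,y^2e^{-\lambda y^2}\,d\lambda
$$

give a nonnegative measure $\nu$ with

$$
\phi(v)=\int_0^\infty(1-e^{-\lambda v})\,\nu(d\lambda).\tag{5}
$$

So $\phi$ is increasing, concave and subadditive. Directly, $\phi(v/k)\le\phi(v)/\sqrt k$ for $k\ge1$. It follows that splitting groups never increases the cost, and that merging $k$ groups of equal size multiplies their contribution by at most $\sqrt k$.

Shuffling an exchangeable matrix does not change its law. Hence it is a mixture of matrices of the form

$$
X_e=x(\pi e),\tag{6}
$$

where $x$ is fixed and $\pi$ is a pair of independent uniform row and column permutations. We call $\pi e$ the label of $e$. A linear inequality between costs, with coefficients independent of $X$, need only be proved for (6).

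For (6), let $\widetilde X$ be the matrix obtained by drawing row and column labels independently with replacement, and let $\widetilde{\mathcal C}$ be its cost.

**Lemma A.1.** *If $T$ meets $p$ rows and $q$ columns, then*

$$
|\mathcal C(T)-\widetilde{\mathcal C}(T)|\le\sqrt{|T|}\;\frac{p+q-2}{w}\;\mathcal C_{\rm Adam}.
$$

*Proof.* Draw independent uniform row labels $y_1,\dots,y_p$. Give row $i$ the label $y_i$ if it is still unused, and otherwise a uniform unused label. This produces a uniform injection. Do the same for columns.

The two labels of a cell differ with probability at most $(p+q-2)/w$. The coupling is invariant under renaming labels. Therefore, conditional on their differing, each of the two labels is uniform on $\Omega$. Monotonicity and subadditivity give

$$
\phi(\bar X_T)\le\phi\big(\overline{\widetilde X}_T\big)+|T|^{-1/2}\sum_{e\in T}\phi(X_e)\,\mathbf 1\{\text{the labels of }e\text{ differ}\}.
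$$

The same holds with $X$ and $\widetilde X$ exchanged. Take expectations. ∎

Given a layout, let $S_e$ be the group containing $e$. Let $r_e$ and $c_e$ count the cells of $S_e$ in the row and the column of $e$, including $e$.

**Lemma A.2.** *Every layout satisfies*

$$
\frac1d\sum_{e\in\Omega}\frac{\sqrt{r_ec_e}}{|S_e|}\le\sqrt{\operatorname{mem}(\Pi)}.
$$

*Proof.* For a group $S$, the product of the row count and the column count, summed over all row–column pairs, equals $|S|^2$. Thus $\sum_{e\in S}r_ec_e\le|S|^2$, and Cauchy–Schwarz gives $\sum_{e\in S}\sqrt{r_ec_e}\le|S|^{3/2}$. The left side of the lemma is therefore at most $d^{-1}\sum_S|S|^{1/2}\le\sqrt{|\Pi|/d}$. ∎

### A.2 A graph inequality

View a group $S$ as a bipartite graph whose vertices are the rows and columns that it meets and whose edges are its cells. For $u:\Omega\to[0,\infty)$ and independent uniform labels $y_i\in[m]$, $z_j\in[n]$, define

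$$
t(S)=\mathbb E\prod_{(i,j)\in S}u(y_i,z_j),\qquad
t_{a,\theta}=\mathbb E_{y_1,\dots,y_a}\Big(\mathbb E_z\prod_{i=1}^au(y_i,z)\Big)^{\theta}.
$$

For integer $\theta$, the second quantity is $t$ of the $a\times\theta$ rectangle. Let $t^\top_{a,\theta}$ be the same quantity with rows and columns exchanged.

**Lemma A.3.** *If $S$ has $s$ edges, then $t(S)$ is at most a convex combination of the numbers $t_{a,s/a}$ and $t^\top_{a,s/a}$ over integers $1\le a\le\sqrt s$. The weights depend only on $S$.*

*Proof.* A *marked graph* $(H,v,\theta)$ consists of a bipartite graph $H$ without isolated vertices, a vertex $v$ with $\deg v\le\sqrt s$, and a real number $\theta\ge1$ such that

$$
|E(H)|+(\theta-1)\deg v=s.
$$

For a vertex $v$, let $F_v$ be the product of $u$ over the edges at $v$, averaged over the label of $v$. The *value* of $(H,v,\theta)$ is the expectation of $F_v^\theta$ times the product of $u$ over the edges not at $v$.

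Some vertex $v$ of $S$ has degree at most $\sqrt s$. Otherwise a vertex would have more than $\sqrt s$ neighbors, each of degree more than $\sqrt s$, giving more than $s$ edges. We start from $(S,v,1)$, whose value is $t(S)$.

Suppose a vertex $v'\ne v$ is not adjacent to $v$ and has degree at most $\sqrt s$. Its label can be averaged out, producing the factor $F_v^\theta F_{v'}$. Put $k=\theta\deg v+\deg v'$. The weighted arithmetic–geometric mean inequality gives

$$
F_v^\theta F_{v'}\le\frac{\theta\deg v}{k}\,F_v^{k/\deg v}+\frac{\deg v'}{k}\,F_{v'}^{k/\deg v'}.
$$

So the value is at most a convex combination of the values of

$$
(H-v',\,v,\,k/\deg v)\quad\text{and}\quad(H-v,\,v',\,k/\deg v'),
$$

with isolated vertices discarded. Both are marked graphs with fewer vertices. Repeat this step on each branch for as long as possible.

At termination, every vertex other than $v$ and its neighbors has degree greater than $\sqrt s$. Suppose some $v'\ne v$ lies on the same side as $v$. Since $\deg v'>\deg v$, it has a neighbor $v''$ that is not adjacent to $v$. Then $v''$ has more than $\sqrt s$ neighbors. All of them lie on the side of $v$ and differ from $v$, so each has degree greater than $\sqrt s$. This contradicts $|E(H)|\le s$.

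Hence $H$ is a star centered at $v$. With $a=\deg v$ we have $\theta=s/a$, and the value is $t_{a,s/a}$ or $t^\top_{a,s/a}$. No choice in the procedure depends on $u$. ∎

### A.3 Proof of Theorem 3.2

Draw $a$ and an orientation with the weights of Lemma A.3. Write $\theta=s/a=b_0+\delta$, with $b_0$ an integer and $0\le\delta<1$. Let $b=b_0+1$ with probability $\delta$, and $b=b_0$ otherwise. Let $R$ be the $a\times b$ rectangle in the chosen orientation.

**Memory.** Since $\mathbb E[b\mid a]=\theta$, we have $\mathbb E|R|=s$. Moreover,

$$
\mathbb E\Big[\frac s{|R|}\,\Big|\,a\Big]
=\theta\Big(\frac{1-\delta}{b_0}+\frac{\delta}{b_0+1}\Big)
=1+\frac{\delta(1-\delta)}{b_0(b_0+1)}.
$$

If $\delta\ne0$, then $a\ge2$ and $\theta\ge\sqrt s\ge a$, so $b_0\ge2$. Also $b_0(b_0+1)\ge\theta^2/2\ge s/2$. With $\delta(1-\delta)\le1/4$, these bounds prove (3). If $s\in\{1,2,3,4,6,8,12,24\}$, every positive integer $a\le\sqrt s$ divides $s$, so $|R|=s$.

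**Cost.** Assume (6). Fix $\lambda>0$ and take $u=e^{-\lambda x/s}$, so that $t(S)=\mathbb E\exp(-\lambda\overline{\widetilde X}_S)$. Given $y_1,\dots,y_a$, put

$$
Z(z)=\frac\lambda a\sum_{i=1}^ax(y_i,z),\qquad
Q(\tau)=\big(\mathbb E_z\,e^{-Z(z)/\tau}\big)^\tau\quad(\tau>0).
$$

The function $\log Q$ is the perspective of a log moment generating function, so it is convex. Therefore $Q$ is convex and $Q(\theta)\le\mathbb E_bQ(b)$.

Averaging over the $y_i$ turns $Q(\theta)$ into $t_{a,s/a}$. It turns $Q(b)$ into the Laplace transform at $\lambda$ of the mean of $\widetilde X$ over an $a\times b$ rectangle. The other orientation is identical. Lemma A.3 now gives

$$
\mathbb E\exp\big(-\lambda\overline{\widetilde X}_S\big)\le\mathbb E\exp\big(-\lambda\overline{\widetilde X}_R\big)\quad\text{for all }\lambda>0.
$$

The law of $R$ does not depend on $\lambda$, so (5) yields $\mathbb E\,\widetilde{\mathcal C}(R)\le\widetilde{\mathcal C}(S)$.

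It remains to apply Lemma A.1. The group $S$ meets at most $s$ rows and $s$ columns, so its error is at most $2s^{3/2}\mathcal C_{\rm Adam}/w$. For $R$, we have $a+b\le s+1$ and $\mathbb E\sqrt{|R|}\le\sqrt s$, so its expected error is at most $s^{3/2}\mathcal C_{\rm Adam}/w$. This proves (4). ∎

### A.4 Proof of Corollary 3.3

For (a), average (4) over the groups, use $\mathcal C_{\rm Adam}\le\mathcal C(\Pi)$, and take the cheapest rectangle. It tiles $\Omega$ because $s$ divides $m$ and $n$.

For (b), let $k=\lfloor w^{2/5}\rfloor$. Split each group $S$ into $\lceil|S|/k\rceil$ pieces of size at most $k$. This adds at most $1/k$ to the memory and does not increase the cost. Choose a piece with probability proportional to its size, and draw its rectangle $R$ from Theorem 3.2. Then

$$
\mathbb E\frac1{|R|}\le\frac{25}{24}\Big(\operatorname{mem}(\Pi)+\frac1k\Big),\qquad
\mathbb E\,\mathcal C(R)\le\Big(1+\frac{3k^{3/2}}w\Big)\mathcal C(\Pi).
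$$

Minimizing the second expectation subject to the first bound is a linear program over a simplex with one additional constraint. It has a solution supported on at most two shapes with sides at most $k$. Let their weights be $\omega_1,\omega_2$.

Give shape $i$ a band of rows whose height is the largest multiple of the shape's height not exceeding $\omega_im$. Tile each band from the left. At most a fraction $3k/w$ of the cells is left over, and we make these single cells. Shape $i$ covers at most a fraction $\omega_i$, and single cells have the smallest cost, so the cost bound is preserved. Finally, $k\ge w^{2/5}/2$ gives $\frac{25}{24k}+\frac{3k}w\le6w^{-2/5}$. ∎

### A.5 Proof of Theorem 3.4

If $s\le4$, every tiling has cost at most $\sqrt s\,\mathcal C_{\rm Adam}\le2\,\mathcal C(\Pi)$. So let $m,n\ge s\ge8$. We prove a linear inequality between costs. We may therefore assume (6) and, by continuity, $x>0$.

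**A weight function for each rectangle.** Let $R$ be a $p\times q$ rectangle with $pq=s$. For $y\in\Omega$, define

$$
u_R(y)=\mathbb E\big[X_e/\bar X_R\ \big|\ \pi e=y\big],
$$

which is the same for every $e\in R$. The ratios $X_e/\bar X_R$ sum to $s$ over $R$. Hence $u_R\le s$, and $u_R$ has mean $1$ over $\Omega$. Given the label of a row of $R$, its $q$ cells have equal expected ratios. So every row mean of $u_R$ is at most $s/q=p$. Likewise, every column mean is at most $q$.

With $v_e=X_e/\bar X_R$, we have $\phi(\bar X_R)=s^{-1}\sum_{e\in R}v_e\phi(X_e/v_e)$. The map $v\mapsto v\phi(x/v)$ is concave, so conditioning on $\pi e$ gives

$$
\mathcal C(R)\le\frac1d\sum_{y\in\Omega}\frac{x(y)}{\sqrt{x(y)/u_R(y)}+\epsilon}.\tag{7}
$$

**A lower bound for each group.** Assign to each cell $e$ a $p_e\times q_e$ rectangle $R_e$ of area $s$, to be chosen below. For a group $S$, let $Y_e=u_{R_e}(\pi e)$. Concavity of $\phi$, with weights $Y_e/(|S|\bar Y_S)$, gives

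$$
\phi(\bar X_S)\ge\frac1{|S|}\sum_{e\in S}\frac{X_e}{\sqrt{X_e\bar Y_S/Y_e}+\epsilon}.\tag{8}
$$

Condition on $\pi e$. The label of another cell in the row of $e$ is uniform on the remaining $n-1$ cells of a row. The analogous statements hold for cells in the column of $e$, and for cells in neither. Since $m/(m-1)$ and $n/(n-1)$ are at most $8/7$,

$$
\mathbb E[\bar Y_S\mid\pi e]\le B_e:=\frac{64}{49}+\frac1{|S|}\Big(s+\frac87\sum_{\substack{e'\in S\\ \text{in the row of }e}}p_{e'}+\frac87\sum_{\substack{e'\in S\\ \text{in the column of }e}}q_{e'}\Big).
$$

Each summand in (8) is convex and decreasing in $\bar Y_S$, and $B_e\ge1$. Conditional Jensen's inequality and (7) therefore give

$$
\mathcal C(\Pi)\ge\frac1d\sum_{e\in\Omega}B_e^{-1/2}\,\mathcal C(R_e).\tag{9}
$$

**Choosing the rectangles.** Let $p^*=\sqrt{sc_e/r_e}$. If $1\le p^*\le s$, take a power of two $p_e\in[1,s]$ within a factor $\sqrt2$ of $p^*$. Then $r_ep_e+c_eq_e\le\frac3{\sqrt2}\sqrt{sr_ec_e}$. If $p^*<1$, take $p_e=1$, so that $r_e+sc_e\le|S_e|+\sqrt{sr_ec_e}$. The case $p^*>s$ is symmetric.

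Exchanging the sums in $B_e$ and using Lemma A.2,

$$
\frac1d\sum_eB_e=\frac{64}{49}+s\operatorname{mem}(\Pi)+\frac8{7d}\sum_e\frac{r_ep_e+c_eq_e}{|S_e|}
\le\frac{64}{49}+1+\frac87\Big(1+\frac3{\sqrt2}\Big)<6.
$$

By convexity, the weights in (9) sum to at least $6^{-1/2}>2/5$. They do not depend on $x$, so (9) holds for every exchangeable $X$. The cheapest $R_e$ proves the theorem. ∎

### A.6 Mean update and moment bounds

We use the assumptions of Section 3.4, with minimizer $0$ and $f_*=0$. Positive constants $K,c$ may depend on everything except $t$. Put

$$
a_j=(1-\beta_1)\beta_1^j,\quad b_j=(1-\beta_2)\beta_2^j,\quad \eta=\eta_t,\quad \ell=\lceil\log^2t\rceil.
$$

For a sequence $z=(z_j)_{j\ge0}$, define

$$
F(z)=\frac{\sum_ja_jz_j}{\sqrt{\sum_jb_jP_\Pi(z_j^{\odot2})}+\epsilon}.
$$

Since $\sum_ja_j^2/b_j<\infty$, Cauchy–Schwarz bounds the numerator on each group by a constant times the square root in the denominator. Both are Lipschitz for the norm $(\sum_jb_j\|z_j\|^2)^{1/2}$. Hence $F$ is bounded and Lipschitz for this norm.

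Extend the noise to all integer times. Let $U_t[g]=F((g+\xi_{t-j})_{j\ge0})$ and $h(g)=\mathbb E\,U_0[g]$.

The actual update $U_t$ equals $F(G_t,\dots,G_1,0,\dots)$ up to exponentially small bias corrections. Thus $\|U_t\|\le K$, $\|W_t\|\le K\sqrt t$, and $\|W_t-W_{t-j}\|\le Kj\eta$ for $j<t$. The Lipschitz property gives

$$
\|U_t-U_t[\nabla f(W_t)]\|\le K\eta.\tag{10}
$$

Resampling all noise before time $t-\ell$ changes $U_t[g]$ by at most $K\beta_2^{\ell/2}$, uniformly in $g$. Consequently, for large $t$,

$$
\big\|\mathbb E[U_t\mid W_{t-\ell}]-h(\nabla f(W_{t-\ell}))\big\|\le K\ell\eta.\tag{11}
$$

**Lemma A.4.** *The map $h$ is Lipschitz, $h(0)=0$, and $\langle g,h(g)\rangle\ge c\|g\|^2/(1+\|g\|)$. It is differentiable at $0$, and its derivative $A$ is symmetric, positive definite and block diagonal. On a group $S$, with $\zeta_j=(\xi_{-j})_S$ and $v=\sum_jb_j\|\zeta_j\|^2/|S|$,*

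$$
A_S=\mathbb E\Big[\frac{I-N}{\sqrt v+\epsilon}\Big],\qquad
N=\frac{\sum_ja_jb_j\,\zeta_j\zeta_j^\top}{|S|\sqrt v\,(\sqrt v+\epsilon)}.\tag{12}
$$

*Proof.* The Lipschitz property comes from $F$, and symmetry gives $h(0)=0$. Almost surely $v>0$, so $U_0[g]$ is differentiable at $g=0$. Dominated convergence lets us differentiate its expectation. Terms containing $\zeta_j\zeta_l^\top$ with $j\ne l$ vanish by changing the sign of $\zeta_j$. This leaves (12). Since $N\succeq0$ and $\operatorname{tr}N\le\sqrt v/(\sqrt v+\epsilon)<1$, we have $A\succ0$.

The block $h_S$ depends only on $g_S$, and

$$
h_S(g)=\sum_ja_j\,\mathbb E\,T_j(g_S+\zeta_j),\qquad
T_j(y)=\frac{y}{\sqrt{v_j+b_j\|y\|^2/|S|}+\epsilon}.
$$

Here $v_j\ge0$ collects the other lags and is independent of $\zeta_j$. The map $T_j$ is odd. It is also strictly monotone, being the gradient of a strictly convex radial function. By symmetry of $\zeta_j$, for $g_S\ne0$,

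$$
2\,\mathbb E\langle g_S,T_j(g_S+\zeta_j)\rangle=\mathbb E\langle g_S,T_j(\zeta_j+g_S)-T_j(\zeta_j-g_S)\rangle>0.
$$

As $\|g_S\|\to\infty$, boundedness of the noise gives $h_S(g)-\sqrt{|S|}\,g_S/\|g_S\|\to0$. Combining this with $A_S\succ0$ near zero and compactness in between yields $\langle g_S,h_S(g)\rangle\ge c\|g_S\|^2/(1+\|g_S\|)$. Sum over the groups. ∎

**Lemma A.5.** $\mathbb E\|W_t\|^4=O(\ell^2\eta^2)$.

*Proof.* Let $\Phi=(\cosh\sqrt f-1)^2$ and $\Psi=\Phi+\sqrt\Phi$. The function $\Phi$ is $C^2$. It is comparable to $f^2$ for $f\le1$ and to $e^{2\sqrt f}$ for $f\ge1$. The quantities $f$, $\|W\|^2$ and $\|\nabla f\|^2$ are comparable, and $\sqrt f$ is Lipschitz. Checking the two ranges and using Lemma A.4 gives

$$
\langle\nabla\Phi,h(\nabla f)\rangle\ge c\Phi,\qquad
\|\nabla\Phi\|+\|\nabla^2\Phi\|\le K\Psi,
$$

and $\Psi(W')\le K(\Psi(W)+\|W'-W\|^2)$ whenever $\|W'-W\|\le1$.

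In $\mathbb E\langle\nabla\Phi(W_t),U_t\rangle$, replace $W_t$ by $W_{t-\ell}$, apply (11), and replace $W_{t-\ell}$ by $W_t$ again. Each step has error at most $K\ell\eta(\mathbb E\Psi(W_t)+\ell^2\eta^2)$. For $y_t=\mathbb E\Phi(W_t)$ and large $t$, Taylor's theorem and Young's inequality give

$$
y_{t+1}\le(1-c\eta)y_t+K\ell\eta^2\big(y_t+\sqrt{y_t}+\ell^2\eta^2\big)
\le(1-c\eta/2)y_t+K\ell^2\eta^3.
$$

The relative decrement of $\eta_t^2\log^4t$ is $O(1/t)=o(\eta)$, so induction gives $y_t=O(\ell^2\eta^2)$. Finally, $\Phi\ge f^2/4\ge c\|W\|^4$. ∎

### A.7 Proof of Theorem 3.5

Write $U_t[0]=D_t\sum_ja_j\xi_{t-j}$, where $D_t\preceq I/\epsilon$ is the diagonal preconditioner. Changing the sign of any one noise vector leaves every $D_t$ unchanged. Cross terms therefore vanish, and stationarity gives the absolutely convergent sum

$$
\Gamma:=\sum_{j\in\mathbb Z}\mathbb E\,U_j[0]U_0[0]^\top=\mathbb E\big[\bar D\,\xi_0\xi_0^\top\bar D\big],\qquad
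\bar D=\sum_{j\ge0}a_jD_j.\tag{13}
$$

Let $\Sigma_t=\mathbb E\,W_tW_t^\top$ and $H=\nabla^2f(0)$. We evaluate $\mathbb E\,U_tW_t^\top$ using $W_t=W_{t-\ell}-\sum_{j=1}^\ell\eta_{t-j}U_{t-j}$. Lemma A.5 gives $\mathbb E\|W_t\|=O(\sqrt{\ell\eta})$. By (11),

$$
\mathbb E\,U_tW_{t-\ell}^\top=\mathbb E\,h(\nabla f(W_t))W_t^\top+o(\eta)=AH\Sigma_t+o(\|\Sigma_t\|+\eta).
$$

The last step uses Lemma A.5 and the bound $\|h(\nabla f(W))-AHW\|\,\|W\|\le\delta\|W\|^2+K_\delta\|W\|^4$, valid for every $\delta>0$.

By (10), $\mathbb E\|U_{t-j}-U_{t-j}[0]\|=O(\sqrt{\ell\eta})$ uniformly for $0\le j\le\ell$. Also $\eta_{t-j}/\eta=1+O(\ell/t)$. We may thus replace $\eta_{t-j}$ by $\eta$ and each update by its value at $g=0$ in the remaining terms. Expanding $\Sigma_{t+1}$ gives

$$
\Sigma_{t+1}=\Sigma_t-\eta\,\mathcal T\Sigma_t+\eta^2\Gamma+o(\eta\|\Sigma_t\|+\eta^2),\qquad
\mathcal T\Sigma=AH\Sigma+\Sigma HA.
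$$

The matrix $AH$ is similar to a positive definite matrix. So $\mathcal T$ is diagonalizable with positive eigenvalues, and $\|I-\eta\mathcal T\|\le1-c\eta$ for small $\eta$ in a suitable norm.

Put $\Sigma_*=\mathcal T^{-1}\Gamma$ and $E_t=\Sigma_t/\eta_t-\Sigma_*$. Since $\eta_t/\eta_{t+1}=1+o(\eta)$,

$$
\|E_{t+1}\|\le(1-c\eta/2)\|E_t\|+o(\eta).
$$

As $\sum_t\eta_t=\infty$, we obtain $E_t\to0$. A second-order expansion of $f$, with the remainder controlled as above, yields

$$
\frac{\mathbb Ef(W_t)}{\eta_t}\to\frac12\operatorname{tr}(H\Sigma_*)=\frac14\operatorname{tr}(A^{-1}\Gamma).
$$

Thus $\mathcal L(\Pi)=\operatorname{tr}(A^{-1}\Gamma)/d$.

Let $D=\operatorname{diag}\big(1/(\sqrt{P_\Pi X}+\epsilon)\big)$ and $\Gamma_0=D\,\mathbb E[\xi_0\xi_0^\top]D$. Then $\operatorname{tr}(D^{-1}\Gamma_0)=d\,\mathcal C(\Pi)$.

As $\beta_2\to1$, we have $v\to\bar X_S$ in $L^2$ and $\operatorname{tr}N=O(\sqrt{1-\beta_2})$ in (12). Bounded convergence in (12) and (13) gives $A\to D$ and $\Gamma\to\Gamma_0$. Hence $\mathcal L(\Pi)\to\mathcal C(\Pi)$.

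If the noise magnitudes are deterministic, then $v=\bar X_S$, $\Gamma=\Gamma_0$ and $\operatorname{tr}N\le\sum_ja_jb_j=\gamma$. Therefore $(1-\gamma)D\preceq A\preceq D$, which gives the two-sided bound. ∎

### A.8 Proofs for Section 4

**Proof of Proposition 4.1.** Let $\Delta_r,\Delta_c,\Delta_0$ be half the expected squared difference of two distinct entries of $Y$ sharing a row, a column, or neither. The expected variance within a group $S$ is

$$
\frac1{2|S|^2}\sum_{e,e'\in S}\mathbb E(Y_e-Y_{e'})^2\ge\Big(1-\frac1{|S|}\Big)\min(\Delta_r,\Delta_c,\Delta_0).
$$

Hence $d^{-1}\mathbb E\|Y-P_\Pi Y\|_F^2\ge(1-1/s)\min(\Delta_r,\Delta_c,\Delta_0)$. Row-wise and column-wise pooling give exactly $(1-1/s)\Delta_r$ and $(1-1/s)\Delta_c$.

Fix two rows with empirical variances $v,v'$, and sample their entries at two distinct uniform columns. The covariance of these entries has absolute value at most $\sqrt{vv'}/(n-1)$. Their mean squared difference is therefore at least $\frac{n-2}{n-1}(v+v')$. Since $\Delta_r=\frac n{n-1}\mathbb Ev$, we get $\Delta_0\ge(1-2/n)\Delta_r$. This proves the first claim.

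For the second, take $Y=\sqrt X$. Then $\sqrt{\bar X_S}-\bar Y_S=\operatorname{Var}_S(Y)/(\sqrt{\bar X_S}+\bar Y_S)$, and the denominator lies in $[2\sigma,2\chi\sigma]$. ∎

**An outlier row and column.** For $\alpha,\alpha'>0$, use (6) with

$$
x(i,j)=(\alpha m)^2\,\mathbf 1\{i=1\}+(\alpha'n)^2\,\mathbf 1\{j=1\}.\tag{14}
$$

For a group or a layout, let $\rho$ and $\rho'$ be the averages over its cells of $\sqrt{|S_e|/r_e}$ and $\sqrt{|S_e|/c_e}$. For a $p\times q$ rectangle they are $\sqrt p$ and $\sqrt q$. Summing over the position of the outlier shows that the two terms of (14) separately have costs $\alpha\rho$ and $\alpha'\rho'$. Thus

$$
\max(\alpha\rho,\alpha'\rho')\le\mathcal C\le\alpha\rho+\alpha'\rho'.\tag{15}
$$

For a fixed group and $m=n\to\infty$, the cost tends to the upper bound. Indeed, both outliers meet the group with probability $O(n^{-2})$, while $\sqrt x=O(n)$.

**Proof of Theorem 4.2 and Table 1.** Write $s=2^k$, and let $\Pi_i$ be the tiling by $2^i\times2^{k-i}$ rectangles, for $0\le i\le k$.

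For the lower bound, Cauchy–Schwarz, Jensen's inequality and Lemma A.2 show that every layout with memory at most $1/s$ satisfies

$$
\rho\rho'\ge\Big(\frac1d\sum_e\Big(\frac{\sqrt{r_ec_e}}{|S_e|}\Big)^{-1/2}\Big)^2
\ge\Big(\frac1d\sum_e\frac{\sqrt{r_ec_e}}{|S_e|}\Big)^{-1}\ge\sqrt s.
$$

Take $\alpha=2^{-i/2}$ and $\alpha'=2^{-(k-i)/2}$. By (15), $\mathcal C(\Pi_i)\le2$, whereas the given layout has cost at least $2^{|2\log_2\rho-i|/2}$.

A menu supplies $J$ values of $2\log_2\rho$. Some point of $[0,k]$ is at distance at least $k/(2J)$ from all of them. Rounding it to an integer $i$ shows that the ratio is at least $2^{-5/4}s^{1/(4J)}>\frac25s^{1/(4J)}$.

For the upper bound, each tile of $\Pi_j$ is a union of $2^{|i-j|}$ tiles of the common refinement of $\Pi_i$ and $\Pi_j$. By Appendix A.1, $\mathcal C(\Pi_j)\le2^{|i-j|/2}\,\mathcal C(\Pi_i)$.

For a menu of such tilings, let $\varrho$ be the largest distance from an index in $\{0,\dots,k\}$ to the menu's indices. Theorem 3.4 and the preceding lower bound place its ratio between $\frac12\,2^{\varrho/2}$ and $\frac52\,2^{\varrho/2}$. The menus in Table 1 have $\varrho=k,\ k/2,\ k/2,\ k/4$. Rounding the midpoints of $J$ equal subintervals of $[0,k]$ gives $\varrho\le k/(2J)+1/2$, and $\frac52\,2^{1/4}<3$. ∎

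**Proof of Proposition 4.3.** Use (14) with $\alpha=(a^2-1)^{-1/2}$ and $\alpha'=s^{-1/2}$. A rectangle of area $s$ with $p$ rows has limiting cost

$$
g(p)=\frac{\sqrt p}{\sqrt{a^2-1}}+\frac1{\sqrt p}.
$$

This function is convex in $\sqrt p$, and $g(a-1)=g(a+1)$. Since $p\ne a$, we have $g(p)\ge g(a+1)$. Moreover,

$$
\sqrt a\,\big(g(a+1)-g(a)\big)=\Big(\sqrt{\tfrac a{a-1}}-1\Big)\Big(1-\sqrt{\tfrac a{a+1}}\Big)\ge\frac1{4a(a+1)}.
$$

Write $\theta=s/a=b_0+\delta$ as before. Within $a$ rows, take $b_0$ full columns and one column of height $\delta a$. This group has $s$ cells, and

$$
\rho\le\sqrt a,\qquad \rho'=\frac{b_0+\sqrt\delta}{\sqrt\theta}\le\sqrt\theta\Big(1+\frac1{4\theta}\Big).
$$

Its limiting cost is at most $g(a)+1/(4\theta\sqrt a)$. This is less than $g(a+1)$ because $\theta>a(a+1)$.

Finally, let $a$ be the least positive integer not dividing $s$. If $a\ge5$, then $s$ is a multiple of the least common multiple of $a-1,\dots,a-4$, which is at least one sixth of their product. Hence $a=O(s^{1/4})$, and the hypothesis holds for all large $s$. ∎
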